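# A Short Soundness Proof for NAT Extraction by Bipartition

Claude

*Autonomous unpublished manuscript*

## Abstract

A Non-impeding noisy-And Tree (NAT) labels each pair of its causes as reinforcing or undermining. Xiang's algorithm SetNatByPci recovers the tree from these labels by testing bipartitions of the causes. We give a short, self-contained proof of its soundness theorem: on the full interaction matrix of any NAT with at least two causes, the algorithm halts and returns that NAT. As in the original theorem, each gate has at least two inputs and gate types alternate. The algorithm is unchanged, apart from making explicit the intended reading of two lines. The proof uses one observation about three causes and one induction, in which both searches of the algorithm are shown to apply the same test.

## Introduction

We consider recovering the structure of a NAT model (Xiang 2012) from its pairwise causal interaction (PCI) pattern. The task arises when a conditional probability table of a Bayesian network is compressed into a NAT. The pattern determines the NAT (Xiang and Truong 2014), and SetNatByPci (Xiang 2017) computes the NAT from the full pattern without a database of candidates.

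The main result of (Xiang 2017), its Theorem 3, is the soundness of this algorithm. Two theorems on bipartitions prepare for it. The second is proved through four symmetric cases, with nested subcases that reach three levels of gates. Soundness is then argued separately for three shapes of tree.

The closest earlier work outside NAT modeling is on cographs. A NAT is the canonical cotree of the graph formed by its reinforcing pairs. This cotree is unique, and it can be found by recursively taking connected components of the graph or of its complement (Corneil, Lerchs, and Stewart Burlingham 1981; see also Bassino et al. 2019, Section 2.2). Trees with more than two labels are treated in (Böcker and Dress 1998; see also Hellmuth and Wieseke 2015). These results explain why extraction is possible, but they do not analyze SetNatByPci.

The contribution of this work is a simpler proof of the soundness theorem, which assumes none of the above results. It has two ingredients.

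1. If a bipartition separates some of the causes that feed a gate, the type of that gate appears across the bipartition. Applied to two adjacent gates, this gives both bipartition theorems at once.
2. The algorithm deletes some causes before its second search, and its check on the gate type compensates exactly for the deletion. Hence both searches can be analyzed in the original matrix.

## Background

Only the structure of a NAT is needed. For its probabilistic meaning, see (Xiang 2012). We write $r$ for the type of a dual (reinforcing) gate and $u$ for that of a direct (undermining) gate. Arcs point from parents to children, so the causes are roots and the output gate is the leaf.

**Definition 1** *A NAT over a finite set $X$ of causes, $|X|\ge 2$, is a finite tree with all arcs directed toward one node, the leaf. Its roots are the elements of $X$, and its other nodes are gates. Each gate has at least two parents and a type in $\{r,u\}$. Adjacent gates have different types.*

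This is the root-labeled tree with gate types used in (Xiang 2017). Gates are unnamed, and the parents of a gate are unordered.

The *root set* $C(v)$ of a node $v$ consists of the causes whose paths to the leaf contain $v$. The root sets of the parents of a gate $g$ partition $C(g)$. Two causes *meet at* $g$ if they lie in different parts of this partition. Any two distinct causes $x,y$ meet at exactly one gate, the first that their paths share. Its type is the *PCI bit* $pci(x,y)$. These bits form the *PCI matrix* $A$, and we write $A|_S$ for its restriction to $S\subseteq X$. A gate $g$ and its ancestors form a NAT over $C(g)$, whose PCI matrix is $A|_{C(g)}$.

**Definition 2** *The blocks of a NAT are the root sets of the parents of its leaf.*

There are at least two blocks, and they partition $X$. A singleton block consists of a root parent of the leaf. Every other block is the root set of a subtree feeding the leaf.

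For disjoint $S,S'\subseteq X$, the set of bits between them is

$$I(S,S')=\{pci(x,y): x\in S,\ y\in S'\}.$$

## PCI Bits across a Bipartition

**Theorem 1** *Let $\Psi$ be a NAT over $X$ with leaf type $t$, and let $S$ be a nonempty proper subset of $X$. Then*

$$I(S,X\setminus S)=\begin{cases}\{t\} & \text{if } S \text{ is a union of blocks},\\ \{r,u\} & \text{otherwise.}\end{cases}$$

Proof: If $S$ is a union of blocks, every $x\in S$ meets every $y\notin S$ at the leaf. This gives the first line.

Say that $S$ *splits* a gate $g$ if $C(g)$ contains some $x\in S$ and some $y\notin S$. We claim that the type of $g$ then belongs to $I(S,X\setminus S)$. This is clear if $x$ and $y$ meet at $g$. If not, they lie in the root set of the same parent of $g$. Take a cause $w$ from the root set of another parent. It meets both $x$ and $y$ at $g$, and it is on the opposite side of the bipartition from one of them. The claim follows.

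If $S$ is not a union of blocks, it splits the leaf and also a parent of the leaf. These two gates have different types, which gives the second line. □

A bipartition is *subtree-consistent* in the sense of (Xiang 2017) exactly when its sides are unions of blocks. Thus Theorem 1 contains Theorems 1 and 2 of that paper.

## NAT Extraction from PCI Matrices

We restate the algorithm in the present notation, with its subroutine InteractBtwSets written in place. Line numbers refer to Algorithm 2 of (Xiang 2017). We write $Y$ for the reduced set of causes, so that $X$ keeps one meaning throughout. To *attach* a tree is to make its leaf a parent of $z$.

**Algorithm 1** $SetNatByPci(X,A)$

1. *(Lines 1–2.)* Let $T$ consist of one gate $z$, whose type is unset.
2. *(Lines 3–10.)* For each $x\in X$, if $I(\{x\},X\setminus\{x\})$ is a singleton $\{\beta\}$, *accept* $x$: make $x$ a parent of $z$ and set $type(z)=\beta$. Let $D$ be the set of accepted causes. If $D=X$, return $T$.
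3. *(Lines 11–19.)* Let $Y=X\setminus D$ and $W=\emptyset$. Examine each $S\subseteq Y$ with $2\le |S|\le |Y|/2$. If $I(S,Y\setminus S)$ is a singleton $\{\beta\}$, and $type(z)$ is unset or equals $\beta$, *accept* $S$: put $S$ and $Y\setminus S$ into $W$ and set $type(z)=\beta$.
4. *(Lines 20–26.)* For each inclusion-minimal member $S$ of $W$, attach $SetNatByPci(S,A|_S)$. If these members cover $Y$, return $T$.
5. *(Lines 27–29.)* Let $U$ be the uncovered part of $Y$. Attach $SetNatByPci(U,A|_U)$ and return $T$.

Two lines are read as they are used in the examples and proof of (Xiang 2017). Line 20 discards duplicates and strict supersets, and does not compare an entry with itself. The matrix passed in line 27 is the restriction of $A$ to the causes passed with it. We omit the assignment to $D$ in line 19, which is overwritten before it is used.

**Example 1** *Write a gate as its type followed by its parents, and consider the NAT $r(f,\,u(r(a,b),\,r(c,d)))$. Step 2 accepts only $f$, so $type(z)=r$ and $Y=\{a,b,c,d\}$. For $S=\{a,b\}$ we have $I(S,Y\setminus S)=\{u\}$, and Step 3 rejects $S$ because $u\ne type(z)$. The full matrix gives the same verdict: the deleted cause $f$ contributes the bit $r$, so $I(S,X\setminus S)=\{r,u\}$.*

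The proof below shows that the two verdicts always agree.

## Soundness Analysis

**Theorem 2** *Let $\Psi$ be a NAT over $X$, as in Definition 1, with PCI matrix $A$. On input $(X,A)$, SetNatByPci terminates with output $\Psi$.*

Proof: We use strong induction on $|X|$. Let $t$ be the leaf type of $\Psi$. By Theorem 1, Step 2 accepts exactly the root parents of the leaf, each with $\beta=t$. If $D=X$, it returns $\Psi$. Otherwise $Y$ is the union of the non-singleton blocks.

Step 3 can also accept only with $\beta=t$. If $D\neq\emptyset$, this is because $type(z)$ is already $t$. If $D=\emptyset$, then $Y=X$ and Theorem 1 applies. So $type(z)$ is always unset or $t$, and for each examined set $S$,

$$
\begin{aligned}
S \text{ is accepted} &\iff I(S,Y\setminus S)=\{t\}\\
&\iff I(S,X\setminus S)=\{t\}\\
&\iff S \text{ is a union of blocks.}
\end{aligned}
$$

The second equivalence holds because $I(S,Y\setminus S)$ is nonempty and every bit involving a cause in $D$ is $t$. The third is Theorem 1.

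Whenever $Y$ is divided into two nonempty unions of blocks, both sides have at least two causes, so a side of size at most $|Y|/2$ is examined. Hence $W$ consists of exactly the nonempty proper subsets of $Y$ that are unions of blocks. Its minimal members are the blocks properly contained in $Y$. These cover $Y$ unless $Y$ is itself a block, in which case $W=\emptyset$ and Step 5 takes $U=Y$.

Steps 4 and 5 therefore make one recursive call on each non-singleton block, and no other calls. Each block is smaller than $X$, so by induction these calls halt and return the subtrees feeding the leaf of $\Psi$.

Finally, $type(z)$ has been set, and so equals $t$. It was set in Step 2 if $D\ne\emptyset$. Otherwise $Y=X$ contains at least two blocks, so $W\neq\emptyset$ and it was set in Step 3. Hence $T=\Psi$. □

## Remarks

Theorem 2 is Theorem 3 of (Xiang 2017) at full strength. That paper assumes $|X|\ge3$, and we also include $|X|=2$, which the recursive calls require. The proof holds for any order of examining causes and subsets. It does not assume that a PCI pattern determines its NAT, and it yields this fact as a consequence.

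The third cause $w$ in the proof of Theorem 1 is not a new device. It occurs in the last subcase of the proof of Theorem 2 in (Xiang 2017), and it is the usual reason why a join of graphs is connected. The saving comes from stating it for an arbitrary split gate. The surrounding cases on the leaf type, on the side of an auxiliary cause and on the value of a PCI bit then disappear, as does the third level of gates.

The content of Theorem 1 is also implicit in cograph theory, which offers the shortest alternative route that we know. On that route, one passes to a graph and its complement, shows that one is connected and that the blocks are the components of the other, and translates components into bipartitions. One must then account for the graph induced on $Y$, where the roles of graph and complement are exchanged if $Y$ is a single block, and follow the steps of the algorithm. The present proof keeps only the three-cause argument and the pass through the algorithm. It needs no auxiliary graphs, and the displayed equivalences replace the structural analysis of the reduced matrix.

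Like the original theorem, ours concerns full PCI patterns that come from a NAT. It makes no claim about partial or invalid patterns. Extraction is developed further in (Xiang 2019), whose proofs we have not been able to compare with ours.
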